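# The Optimal Convex Convergence Rate under Elastic Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Processors in distributed training rarely hold an exact copy of the model. The elastic consistency condition of Nadiradze et al. covers many such systems by asking that each view lie within $\alpha B$ of the true parameter in mean square, where $\alpha$ is the learning rate. For smooth convex objectives, existing analyses pay an additive $T^{-2/3}$ for this inconsistency after $T$ iterations. We reduce the cost to $T^{-5/7}$ with no extra assumption, sample or message, by changing only the point at which a processor takes its gradient. A lower bound for randomized methods matches our rate in every parameter, up to a universal constant. We also improve the dependence on the condition number for strongly convex objectives, and prove that the non-convex exponent $2/3$ cannot be improved.

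## 1 Introduction

Large models are usually trained by stochastic gradient descent (SGD), which minimizes a function $f$ using noisy gradients $\tilde G$. With $p$ processors, the ideal iteration is
$$x_{t+1}=x_t-\frac{\alpha}{p}\sum_{i=1}^p\tilde G^i(x_t).$$
In real systems, delays, lost messages and compression leave processor $i$ with only a *view* $v_t^i$ of $x_t$. Nadiradze, Markov, Chatterjee, Kungurtsev and Alistarh [1] showed that SGD run on these views converges whenever $\mathbb E\|x_t-v_t^i\|^2\le\alpha^2B^2$. They called this condition *elastic consistency*.

Their bounds add a *consistency term*, depending on $B$, to the usual rate. This term determines how long training must run before $p$ processors give a $p$-fold speedup. The error-feedback analysis of Stich and Karimireddy [2] makes it smaller, and for SGD itself that analysis is tight (Proposition 4). How small can the term be if processors may use their views in any way they like?

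**Contribution.** We answer this question for smooth convex objectives. Each processor queries a running average of its views, corrected by small steps along its own gradients. The global iteration is that of [1].

Below, $L$ is the smoothness constant, $\sigma^2$ the gradient variance, $R$ the initial distance to a minimizer, $c$ the strong convexity constant, and $\kappa=L/c$.

| Analysis | Convex: function gap | Strongly convex: squared distance, in units of $B^2/(cT)^2$ |
|---|---|---|
| [1, Theorem 5] | not treated | $\kappa^2$ |
| Descent lemma of [2] | $(LB^2R^4/T^2)^{1/3}$ | $\kappa$ |
| This paper | minimum of the above and $(L\sigma^2B^4R^8/T^5)^{1/7}$ | $\min\{\kappa,\ 1+(\kappa T\sigma^2/B^2)^{1/3}\}$ |

*Table 1: Consistency terms for parallel steps. The last column omits logarithms.*

1. We prove improved convex and strongly convex bounds for every schedule allowed in [1] (Theorems 1 and 2).
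2. For convex objectives with all processors active, we determine the minimax rate up to a universal constant (Theorems 3 and 5).
3. For non-convex objectives, we show that the consistency term of [1], with a tuned learning rate, is optimal unless a single processor working alone does better (Theorem 6).

## 2 Elastic Consistency

**Distributed Model and Scheduling.** Iteration $t$ is performed by a set $I_t\subseteq[p]$, fixed in advance, with $q/2\le|I_t|\le q$. The choices $q=1$ and $q=p$ give the *single steps* and *parallel steps* of [1]. Each $i\in I_t$ picks a query point $y_t^i$ and draws $g_t^i=\tilde G(y_t^i)$. The global parameter is
$$x_{t+1}=x_t-\frac\alpha q\sum_{i\in I_t}g_t^i. \tag{1}$$
SGD is the choice $y_t^i=v_t^i$.

**Properties of Stochastic Gradients.** Conditioned on the past, including the views and queries of iteration $t$, the vectors $g_t^i$ are independent. They have means $\nabla f(y_t^i)$ and variances at most $\sigma^2$. We write $\mathbb E_t$ for this conditional expectation.

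**Properties of the Objective Function.** The gradient of $f$ is $L$-Lipschitz. Except in Theorem 6, $f$ is $c$-strongly convex for some $c\ge0$, and has a minimizer $x^*$ with value $f^*$ and $\|x_0-x^*\|\le R$. We assume $\sigma,B>0$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1 Definitions

**Definition (Elastic consistency [1]).** An execution is elastically consistent if $v_0^i=x_0$ and every view that is read satisfies
$$\mathbb E\|x_t-v_t^i\|^2\le\alpha^2B^2. \tag{2}$$

The errors may be biased, may depend on earlier samples, and may differ between processors.

**Definition (Bounded method).** A *method* specifies $\alpha$ and, in each dimension, measurable rules for the queries and the output. The query $y_t^i$ depends on a shared random seed and on the views and gradients that processor $i$ has seen. The output $\hat y$ may depend on the seed and on the views and gradients of all processors.

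The method is *bounded* if, for every $\rho$, inputs of norm at most $\rho$ produce queries and outputs of norm at most some $\Lambda$. Here $\Lambda$ may depend on $\rho$ and on the problem parameters, but not on the dimension or the seed.

All methods in this paper are bounded.

## 3 Elastic Consistency and Convergence

Complete proofs are in the Appendix.

### 3.1 Elastic Consistency is Sufficient for Faster Convergence

For $m\ge1$, and with $1/0=\infty$, let
$$H(m)=\min\Big\{\Big(\frac{m\alpha^2B^2}{L\sigma^2}\Big)^{1/3},\ \frac mL,\ \frac1c\Big\},\qquad h(m)=H(m)\,\mathbf 1[H(m)\ge1/L].$$

> **Algorithm 1, at processor $i$.** Set $\beta=\alpha c/16$, $m_0^i=0$ and $w_0^i=x_0$. At iteration $t$, set $m=m_{t+1}^i=(1-\beta)m_t^i+\mathbf 1[i\in I_t]$. If $i\notin I_t$, leave $w^i$ unchanged. Otherwise compute
> $$y_t^i=w_t^i+\frac{v_t^i-w_t^i}{m},\qquad g_t^i=\tilde G(y_t^i),\qquad w_{t+1}^i=y_t^i-\frac{h(m)}m\,g_t^i,$$
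> and submit $g_t^i$ to (1).

The cost of inconsistency, when a processor averages over about $n$ of its own steps, is
$$\mathcal C(n)=\min\Big\{L\alpha^2B^2,\ \Big(\frac{L\sigma^2\alpha^4B^4}{n}\Big)^{1/3}+\Big(c+\frac{L\ln(1+n)}n\Big)\alpha^2B^2\Big\}.$$

**The Strongly Convex Case.** The first result bounds the same quantity as Theorems 4 and 5 of [1].

**Theorem 1.** *Assume (2), $c>0$ and $\alpha\le1/(8L)$. Algorithm 1 satisfies*
$$\mathbb E\|x_T-x^*\|^2\lesssim e^{-\alpha cT/128}R^2+\frac{\alpha\sigma^2}{cq}+\frac1c\,\mathcal C\Big(\frac q{p\alpha c}\Big).$$
*In particular, for parallel steps, $T\ge\max\{2,1024\kappa\ln(pT)\}$ and $\alpha=128\ln(pT)/(cT)$, the bound is*
$$\tilde O\Big(\frac{R^2}{pT}+\frac{\sigma^2}{c^2pT}+\frac{B^2}{c^2T^2}\min\Big\{\kappa,\ 1+\Big(\frac{\kappa T\sigma^2}{B^2}\Big)^{1/3}\Big\}\Big),$$
*where $\tilde O$ hides powers of $\ln(pT)$.*

**The Convex Case.** When $c=0$, the counter $m_T^i$ is the number of steps taken by processor $i$.

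**Theorem 2.** *Assume (2) and $\alpha\le1/(8L)$. Run Algorithm 1 with $c=0$, and output $\hat y=w_T^i$ with probability proportional to $m_T^i$. Then*
$$\mathbb Ef(\hat y)-f^*\le\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}q+24\,\mathcal C(qT/p).$$

When all processors are active, they can also accelerate by reweighting the increments of their views. The learning rate in (1) stays constant.

> **Algorithm 2, at processor $i$.** Given $\gamma>0$ and $\eta\ge0$, let $a_t=\gamma(t+1)$, $A_t=\sum_{s<t}a_s$ and $z_0^i=w_0^i=x_0$. Query $y_t^i=(A_tw_t^i+a_tz_t^i)/A_{t+1}$ and submit $g_t^i$. On receiving the next view, set
> $$z_{t+1}^i=z_t^i+\frac{a_t}\alpha(v_{t+1}^i-v_t^i),\qquad w_{t+1}^i=\frac{A_tw_t^i+a_tz_{t+1}^i}{A_{t+1}}-\eta g_t^i.$$
> The output is $w_T^i$ for a uniformly random $i$.

Let $\varepsilon^*$ be the smaller of $LR^2$ and
$$\frac{LR^2}{T^2}+\frac{\sigma R}{\sqrt{pT}}+\min\Big\{\frac{\sigma R}{\sqrt T},\ \Big(\frac{LB^2R^4}{T^2}\Big)^{1/3},\ \Big(\frac{L\sigma^2B^4R^8}{T^5}\Big)^{1/7}\Big\}. \tag{3}$$

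**Theorem 3.** *Let $q=p$ and $I_t=[p]$. There is a bounded method such that $\mathbb Ef(\hat y)-f^*\lesssim\varepsilon^*$ for every convex instance and every execution satisfying (2).*

The method runs Algorithm 2, either jointly or at one processor alone, or simply returns $x_0$. The choice depends only on the parameters.

**Discussion.** At a fixed learning rate, the consistency term of Theorem 2 tends to zero as $T$ grows. For SGD it can remain of order $L\alpha^2B^2$ forever, as shown below.

With $L,R,\sigma,B$ fixed, (3) gives a linear speedup once $T$ is of order $p^{7/3}$. The $T^{-2/3}$ bound needs order $p^3$.

In the strongly convex case, ignoring logarithms, the consistency term falls below the noise term once $T\sigma^2/B^2\ge p\sqrt{\kappa\min\{p,\kappa\}}$. The corresponding thresholds from [1] and [2] are $p\kappa^2$ and $p\kappa$.

### 3.2 The Remaining Cost is Necessary

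A better analysis of SGD could not give these results.

**Proposition 4.** *Let $p$ be even, $q=p$, $I_t=[p]$, $\kappa\ge4$ and $\alpha<1/c$. There is a two-dimensional instance satisfying (2), with exact gradients, on which SGD has $\|x_t-x^*\|^2=\kappa\alpha^2B^2/16$ and $f(x_t)-f^*=L\alpha^2B^2/32$ for all $t\ge1$.*

The next two theorems hold for all values of the parameters, with $q=p$ and $I_t=[p]$. In both, the errors $v_t^i-x_t$ are fixed before the execution and have norm at most $\alpha B$.

**Theorem 5.** *For every bounded method there is a convex instance, in some finite dimension, with $\mathbb Ef(\hat y)-f^*\gtrsim\varepsilon^*$.*

**Theorem 6.** *For every $\Delta>0$ and every bounded method there is an $L$-smooth instance with $f(x_0)-\inf f\le\Delta$ and*
$$\mathbb E\|\nabla f(\hat y)\|^2\gtrsim\min\Big\{L\Delta,\ \sqrt{L\Delta\sigma^2/T},\ (L\Delta B/T)^{2/3}\Big\}.$$

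For comparison, tuning $\alpha$ in the proof of [1, Theorem 3] gives the upper bound $O\big(L\Delta/T+\sqrt{L\Delta\sigma^2/(pT)}+(L\Delta B/T)^{2/3}\big)$.

## 4 Distributed System Models and their Elastic Consistency Bounds

Since we move the query points, we check that (2) still holds in the message-passing systems of [1]. Suppose that scheduling is oblivious and $\mathbb E\|g_t^i\|^2\le M^2$ along the execution.

If a view misses at most $k$ gradients, Minkowski's inequality gives $B=kM/p$. Under error feedback with a compressor satisfying $\|Q(w)-w\|\le\vartheta\|w\|$, where $\vartheta<1$, the root mean square $E_t$ of each residual satisfies $E_{t+1}\le\vartheta(E_t+\alpha M)$. The view error is the average residual. Neither argument depends on where gradients are taken.

| Relaxation | $B$ | Applicable theorems |
|---|---|---|
| At most $k\le p/2$ crashes | $kM/p$ | 1, 2 |
| At most $k$ undelivered messages | $kM/p$ | 1, 2, 3 |
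| Delays at most $\tau_{\max}$ | $\tau_{\max}M$ | 1, 2, 3 |
| Compression with error feedback | $\vartheta M/(1-\vartheta)$ | 1, 2, 3 |

*Table 2: Consistency constants valid for arbitrary query points.*

**Implications.** The new rates apply even when lost messages keep the views apart permanently. The variance-based constants of [1] use the identity $y_t^i=v_t^i$, and we do not claim that they carry over. Our lower bounds describe what (2) alone can guarantee, so a particular system may allow faster rates.

## 5 Related Work and Discussion

Elastic consistency [1] belongs to the line of perturbed-iterate analyses [3]. The descent lemma of Stich and Karimireddy [2] charges $3L\alpha\,\mathbb E\|x_t-v_t\|^2$ per step, which yields the middle row of Table 1. Gao et al. [4] give an accelerated framework for inexact updates to one shared iterate. Their compressed method accelerates the noise-free term and retains a term of order $T^{-2/3}$. Faster higher-order terms are known with more structure, such as unbiased random sparsification [5] or periodic exact averaging [6]. Condition (2) provides neither.

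Our algorithms use known components. Querying averaged iterates is Cutkosky's anytime conversion [7], applied to local SGD by Dahan and Levy [6]. Combining it with a gradient step follows Lan [8] and linear coupling [9]. Local iterates pulled toward a central variable appear in elastic averaging SGD [10]. What is new here is the use of a *private* gradient step, whose descent absorbs that processor's own view error.

The lower bounds build on smoothed maximum functions and random rotations [11], and on the non-convex chain of Carmon et al. [12]. Confining progress to a narrow cone recalls the wall of Bubeck et al. [13]. A minimum with the single-processor rate also occurs for intermittent communication [14]. Our additional step shows that processors cannot help one another remove private errors.

The hard instances have very large dimension, and the algorithms are tuned using the problem parameters. We do not prove a matching lower bound for Theorem 1.

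## A Detailed Proofs of Convergence

Translate so that $x^*=0$ and $f^*=0$. Let $D(y)=\langle\nabla f(y),y\rangle-f(y)$. The standard inequalities for smooth convex functions give
$$D(y)\ge\frac{\|\nabla f(y)\|^2}{2L},\qquad\langle\nabla f(y),u\rangle\le f(u)+D(y)\quad\text{for all }u. \tag{4}$$
If $(A+a)y=Aw+av$ with $A\ge0$ and $a>0$, then $A(y-w)=a(v-y)$. Convexity therefore gives
$$(A+a)f(y)-Af(w)\le a\langle\nabla f(y),v\rangle-aD(y). \tag{5}$$

### A.1 Complete Proof of Convergence for Algorithm 1

Put $\delta=\alpha B$ and $\bar h(m)=\max\{1/L,H(m)\}=\max\{1/L,h(m)\}$. Define
$$\bar w_t=\frac\beta q\sum_{i=1}^pm_t^iw_t^i,\quad P_t=\frac\alpha q\sum_{i=1}^pm_t^if(w_t^i),\quad z_t=x_t-\frac{\bar w_t}2,\quad\Phi_t=\frac{\|z_t\|^2}2+P_t.$$
By induction, $\frac\beta q\sum_im_t^i\le1$. Jensen's inequality with $f(0)=0$, followed by strong convexity, gives
$$\alpha f(\bar w_t)\le\beta P_t,\qquad\|\bar w_t\|^2\le P_t/8. \tag{6}$$
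Both are trivial when $c=0$, since then $\bar w_t=0$.

**Lemma 7.** *If $\alpha\le1/(8L)$, then*
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac\beta8\Big)\mathbb E\Phi_t+\frac{\alpha^2\sigma^2}{2q}+\frac{3\alpha}q\sum_{i\in I_t}\frac{\delta^2}{\bar h(m_{t+1}^i)}.$$

*Proof.* Write $\operatorname{av}=\frac1q\sum_{i\in I_t}$. Its total weight is $\rho=|I_t|/q\in[1/2,1]$, so $\|\operatorname{av}u\|^2\le\operatorname{av}\|u\|^2$. We drop indices and write $m=m_{t+1}^i$, $h=h(m)$, $\nabla=\nabla f(y_t^i)$, $D=D(y_t^i)$ and $e=v_t^i-x_t$.

Since $h/m\le1/L$, smoothness gives
$$m\,\mathbb E_tf(w_{t+1}^i)\le mf(y)-\frac h2\|\nabla\|^2+\frac{Lh^2\sigma^2}{2m}.$$
Apply (5) with $A=m-1=(1-\beta)m_t^i$ and $a=1$ to obtain
$$\mathbb E_tP_{t+1}\le(1-\beta)P_t+\alpha\operatorname{av}\Big[\langle\nabla,v\rangle-D-\frac h2\|\nabla\|^2+\frac{Lh^2\sigma^2}{2m}\Big]. \tag{7}$$

Next, $\bar w_{t+1}=(1-\beta)\bar w_t+\beta\operatorname{av}(v-hg)$. Substituting $v=z_t+\bar w_t/2+e$ gives
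$$z_{t+1}-z_t=-\frac{\beta\rho}2z_t+\frac\beta2u-\alpha\operatorname{av}\nabla-\operatorname{av}\Big[\Big(\alpha-\frac{\beta h}2\Big)(g-\nabla)\Big],$$
where $u=(1-\rho/2)\bar w_t-\operatorname{av}e+\operatorname{av}(h\nabla)$. The last term is centered. Its variance is at most $\alpha^2\sigma^2/q$, because $\beta h\le\alpha/16$.

For $b=-\frac{\beta\rho}2z_t+\frac\beta2u$, Young's inequality gives
$$\langle z_t,b\rangle\le-\frac\beta8\|z_t\|^2+\frac\beta2\|u\|^2,\qquad\|b\|^2\le\frac{\beta^2}2\big(\|z_t\|^2+\|u\|^2\big).$$
Expanding the square and using $\beta\le1/128$,
$$\frac{\mathbb E_t\|z_{t+1}\|^2}2\le\Big(1-\frac\beta8\Big)\frac{\|z_t\|^2}2+\frac{2\beta}3\|u\|^2-\alpha\operatorname{av}\langle\nabla,z_t\rangle+\alpha^2\operatorname{av}\|\nabla\|^2+\frac{\alpha^2\sigma^2}{2q}. \tag{8}$$
By (6) and $ch\le1$,
$$\frac{2\beta}3\|u\|^2\le\frac\beta4P_t+\frac\alpha8\operatorname{av}\big[c\|e\|^2+h\|\nabla\|^2\big].$$
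By (4) and (6),
$$-\alpha\operatorname{av}\langle\nabla,z_t\rangle\le\frac\beta2P_t+\alpha\operatorname{av}\Big[-\langle\nabla,v\rangle+\langle\nabla,e\rangle+\frac D2\Big].$$
Insert these two bounds into (8) and add (7):
$$\mathbb E_t\Phi_{t+1}\le\Big(1-\frac\beta8\Big)\Phi_t+\frac{\alpha^2\sigma^2}{2q}+\alpha\operatorname{av}\Big[\langle\nabla,e\rangle-\frac D2+\Big(\alpha-\frac{3h}8\Big)\|\nabla\|^2+\frac c8\|e\|^2+\frac{Lh^2\sigma^2}{2m}\Big].$$
By (4) and $\alpha\le1/(8L)$, the first three terms in the bracket total at most
$$\langle\nabla,e\rangle-\frac{\bar h}8\|\nabla\|^2\le\frac{2\|e\|^2}{\bar h}.$$
Also $c\le1/\bar h$. The last term is at most $\delta^2/(2\bar h)$, since either $h=0$, or $h=\bar h$ and $h^3\le m\delta^2/(L\sigma^2)$. The number $\bar h$ is deterministic, so taking expectations and using (2) completes the proof. ∎

**Lemma 8.** *If $J$ consists of at most $K$ consecutive iterations and $\beta K\le1/2$, then*
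$$\frac1q\sum_{t\in J}\sum_{i\in I_t}\frac{\delta^2}{\bar h(m_{t+1}^i)}\le4K\,\mathcal C(qK/p).$$

*Proof.* Each summand is at most $L\delta^2$, which gives the first entry of $\mathcal C$. It is also at most $(L\sigma^2\delta^4/m)^{1/3}+L\delta^2/m+c\delta^2$.

At a processor's $k$-th step in $J$ we have $m\ge k(1-\beta)^K\ge k/2$. A processor that takes $n_i$ steps in $J$ therefore contributes at most
$$2(L\sigma^2\delta^4)^{1/3}n_i^{2/3}+4L\delta^2\ln(1+n_i)+c\delta^2n_i$$
to the double sum. This expression is concave and increasing in $n_i$, and $\sum_in_i\le qK$. Jensen's inequality gives the second entry of $\mathcal C$. ∎

**Proof of Theorem 1.** Unroll Lemma 7 and cut time, starting from the end, into windows of length $K=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$. Each further window is discounted by a factor of at most $e^{-1/32}$. Lemma 8 gives
$$\mathbb E\Phi_T\lesssim e^{-\beta T/8}R^2+\frac{\alpha^2\sigma^2}{\beta q}+\frac\alpha\beta\,\mathcal C(qK/p).$$
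The function $\mathcal C$ is nonincreasing, $K\ge1/(\alpha c)$, and $\|x_T\|^2\le4\Phi_T$ by (6). This proves the first claim. For $q=p$, the second entry of $\frac1c\mathcal C(\frac1{\alpha c})$ is
$$\Big(\frac{L\sigma^2\alpha^5B^4}{c^2}\Big)^{1/3}+\Big(1+L\alpha\ln\Big(1+\frac1{\alpha c}\Big)\Big)\alpha^2B^2.$$
Substituting $\alpha$ and using $L\alpha\le1/8$ gives the second claim. ∎

**Proof of Theorem 2.** Here $\beta=0$. Lemmas 7 and 8 with $K=T$ give
$$\mathbb EP_T\le\frac{R^2}2+\frac{T\alpha^2\sigma^2}{2q}+12\alpha T\,\mathcal C(qT/p).$$
Since $\sum_im_T^i\ge qT/2$, the left side is at least $\frac{\alpha T}2\mathbb Ef(\hat y)$. ∎

### A.2 Complete Proof of Convergence for Algorithm 2

**Lemma 9.** *If $\gamma\le1/(8L)$ and $0\le\eta\le1/(2L)$, then*
$$\mathbb Ef(\hat y)\lesssim\frac{R^2}{\gamma T^2}+\frac{\gamma T\sigma^2}p+L\gamma^2TB^2+\gamma^2TB^2\min\Big\{LT,\frac1\eta\Big\}+LT\eta^2\sigma^2.$$

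*Proof.* Let $\bar g_t=\frac1p\sum_ig_t^i$. In this proof, put $z_t=x_0-\sum_{s<t}a_s\bar g_s$ and $e_t^i=(v_t^i-x_t)/\alpha$. Then
$$z_{t+1}^i-z_t^i=a_t(-\bar g_t+e_{t+1}^i-e_t^i),\qquad z_{t+1}^i-z_{t+1}=a_te_{t+1}^i-\gamma\sum_{s=1}^te_s^i.$$
By (2) and Minkowski's inequality,
$$\mathbb E\|z_{t+1}^i-z_t^i\|^2\le a_t^2\big(2\mathbb E\|\bar g_t\|^2+8B^2\big),\qquad\mathbb E\|z_{t+1}^i-z_{t+1}\|^2\le4a_t^2B^2. \tag{9}$$

Write $a=a_t$, $A=A_{t+1}$ and $\nabla=\nabla f(y_t^i)$, and note that $a^2/A\le2\gamma$. Apply smoothness to $w_{t+1}^i-y_t^i=\frac aA(z_{t+1}^i-z_t^i)-\eta g_t^i$, and then use (5) and (4):
$$Af(w_{t+1}^i)-A_tf(w_t^i)\le a\langle\nabla,z_{t+1}^i\rangle-\frac a{2L}\|\nabla\|^2-A\eta\langle\nabla,g_t^i\rangle+LA\eta^2\|g_t^i\|^2+2L\gamma\|z_{t+1}^i-z_t^i\|^2.$$
The two terms containing $\eta$ have conditional expectation at most $-\frac{A\eta}2\|\nabla\|^2+LA\eta^2\sigma^2$. By Young's inequality and (9),
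$$\mathbb E\Big[a\langle\nabla,z_{t+1}^i-z_{t+1}\rangle-\frac{a/L+A\eta}2\|\nabla\|^2\Big]\le\frac{2a^4B^2}{a/L+A\eta}.$$
For $\bar\nabla=\mathbb E_t\bar g_t$, expanding $z_{t+1}=z_t-a\bar g_t$ gives
$$\mathbb E\Big[a\langle\bar\nabla,z_{t+1}\rangle+\frac{\|z_{t+1}\|^2-\|z_t\|^2}2+4L\gamma a^2\|\bar g_t\|^2\Big]=a^2\,\mathbb E\Big[\Big(\frac12+4L\gamma\Big)\|\bar g_t\|^2-\|\bar\nabla\|^2\Big]\le\frac{a^2\sigma^2}p.$$
Average over $i$ and combine these bounds with (9). The expectation of $\frac{A_t}p\sum_if(w_t^i)+\frac12\|z_t\|^2$ increases in one step by at most
$$\frac{a^2\sigma^2}p+16L\gamma a^2B^2+2a^2B^2\min\Big\{La,\frac{2\gamma}\eta\Big\}+LA\eta^2\sigma^2.$$
Sum over $t<T$, use $a\le\gamma T$ and $A\le A_T$, and divide by $A_T\ge\gamma T^2/2$. ∎

**Proof of Theorem 3.** Rescale to $L=R=1$, and put $\hat\sigma=\sigma/\sqrt T$ and $\hat B=B/T$. The inner minimum in (3) becomes $\min\{\hat\sigma,\hat B^{2/3},\hat\sigma^{2/7}\hat B^{4/7}\}$. Returning $x_0$ has error at most $1/2$, so it remains to attain (3).

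Balancing $X/\gamma$ against $Y\gamma^k$ gives $(X^kY)^{1/(k+1)}$. In each case below, let $\gamma$ be the smallest of $1/8$ and the values that balance the first term of Lemma 9 against each of the others.

*If $\hat\sigma$ is smallest,* one processor runs Algorithm 2 on the exact sums of its own gradients. Lemma 9 with $p=1$ and $B=\eta=0$ gives $O(T^{-2}+\hat\sigma)$.

*If $\hat B^{2/3}$ is smallest,* take $\eta=0$. This gives $O(T^{-2}+\hat\sigma/\sqrt p+\hat B^{2/3})$.

*Otherwise,* take $\eta=\min\{1/2,(\gamma^2B^2/\sigma^2)^{1/3}\}$. The last three terms of Lemma 9 are $O(\gamma^2TB^2+T(\sigma^2\gamma^4B^4)^{1/3})$, so the error is
$$O\big(T^{-2}+\hat\sigma/\sqrt p+\hat B^{2/3}T^{-1/3}+\hat\sigma^{2/7}\hat B^{4/7}\big).$$
The third term equals $(T^{-2})^{1/6}(\hat B^{4/5})^{5/6}$, which is at most $T^{-2}+\hat B^{4/5}$. In this case $\hat\sigma^{2/7}\hat B^{4/7}\le\hat\sigma$, that is, $\hat B^{4/5}\le\hat\sigma$. Hence $\hat B^{4/5}\le\hat\sigma^{2/7}\hat B^{4/7}$, and the third term can be dropped. ∎

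## B Detailed Proofs of the Lower Bounds

### B.1 Standard SGD

**Proof of Proposition 4.** Let $\theta=2/\sqrt\kappa\le1$ and
$$f(a,z)=\frac c2(a^2+z^2)+\frac L8\big[(z-\theta a)_+^2+(-z-\theta a)_+^2\big].$$
This function is $c$-strongly convex and $L$-smooth, with minimizer $0$. Put $a_0=\sqrt\kappa\,\alpha B/4$ and $x_0=(a_0/(1-\alpha c),0)$, so that $x_1=(a_0,0)$.

From then on, give half the processors the view $(a_0,\alpha B)$ and the other half $(a_0,-\alpha B)$. At both points $\partial_af=ca_0-L\theta\alpha B/8=0$, and the two values of $\partial_zf$ cancel. Thus $x_t=(a_0,0)$ for all $t\ge1$. ∎

### B.2 Private Errors Stall Every Method

Take $x_0=0$. Write a point of $\mathbb R^d=(\mathbb R\times\mathbb R^m)^n$ as $n$ blocks $(a_j,z_j)$. For $0<\lambda\le\Gamma$, let $K_j$ be the set of points that vanish after block $j$ and satisfy $\lambda|a_j|\le\Gamma\|z_j\|$. For $r>0$, call an $L$-smooth function a *$(\lambda,\Gamma,r)$-chain* if:

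- **(C1)** it depends on each $z_j$ only through $\|z_j\|$;
- **(C2)** $|\partial_{a_j}f|\le\lambda$ and $\|\nabla_{z_j}f\|\le\Gamma$ everywhere, for each $j$;
- **(C3)** within distance $r$ of $K_j$, its gradient vanishes after block $j$, for each $j$.

By (C1) and smoothness, $\nabla_{z_j}f(x)=\mu z_j$ for a scalar $\mu$ with $|\mu|\le L$.

**Lemma 10.** *Let*
$$\tau=1+\big\lfloor10^{-4}\min\{\sigma^2/\Gamma^2,\ B\Gamma/\lambda^2\}\big\rfloor,\qquad m=p\tau+4(pT)^2.$$
*Let $f$ be a $(\lambda,\Gamma,r)$-chain and $T\le(n-1)\tau$. For every bounded method there are a linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$, an unbiased oracle for $f(U^\top\cdot)$ with variance at most $\sigma^2$, and fixed view errors of norm at most $\alpha B$, such that $\operatorname{dist}(U^\top\hat y,K_n)\le r$ with probability at least $1/2$.*

*Proof.* Put $\sigma_0=\sigma/2$ and $\nu=22\lambda^2\sqrt{\tau-1}/\Gamma$. The choice of $\tau$ ensures
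$$\nu\sqrt{\tau-1}\le B,\qquad2\Gamma\sqrt{\tau-1}\le\sigma_0/2,\qquad\nu\le\sigma_0/2. \tag{10}$$
Let $0<\omega\le\min\{\lambda,\sigma_0,r\}$, to be fixed in Step 4.

**Step 1: The oracle and the views.** Label $p\tau$ standard basis vectors of $\mathbb R^m$ as $\zeta_s^i$, for $i\in[p]$ and $0\le s<\tau$.

The oracle rounds each coordinate of $\nabla f(x)$, without bias, to an adjacent point of the grid $(\omega/\sqrt d)\mathbb Z$. Rounding preserves zeros and moves the vector by at most $\omega$. The oracle then adds $\sigma_0\xi$ to the $z$-part of the last nonzero block of $\nabla f(x)$, if there is one. Here $\xi$ is a uniformly random unlabelled basis vector with a random sign.

This oracle is unbiased, with variance at most $\omega^2+\sigma_0^2\le\sigma^2$. Draw the $pT$ vectors $\xi$ in advance. They are mutually orthogonal with probability at least $7/8$.

*Stage $j$* consists of the times $t=(j-1)\tau+k$ with $0\le k<\tau$. At such a time, let $v_t^i-x_t$ be the vector $-\alpha\nu\sum_{s<k}\zeta_s^i$, placed in the $z$-part of block $j$. By (10), its norm is at most $\alpha B$.

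In $\mathbb R^{d'}$, queries are mapped by $U^\top$, and answers and view errors are mapped by $U$.

**Step 2: Queries are nearly linear combinations.** Every view and gradient has the form $Uu$, where $u$ lies in a finite set $\mathcal N\subset\mathbb R^d$ independent of $U$ and $d'$. Norms in $\mathcal N$ are bounded independently of $\omega$. Hence all rules, on inputs from $U\mathcal N$, return points of norm at most some $\Lambda$ independent of $\omega$ and $d'$.

Choose $U$ uniformly at random. Fix the seed, one query or output rule, and a tuple from $\mathcal N$ with span $V$. The point $Y$ that the rule returns on the image of this tuple depends on $U$ only through $U|_V$. Given this restriction, $Ue$ is uniform on the unit sphere of $(UV)^\perp$ for each unit vector $e\perp V$. Therefore
$$\mathbb E\operatorname{dist}(U^\top Y,V)^2\le\frac{d\Lambda^2}{d'-d}.$$
There are finitely many rules and tuples. For large $d'$, Markov's inequality and a union bound make all these distances at most $\omega$, with probability at least $3/4$.

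By averaging, there is a fixed $U$ for which this event and the orthogonality event hold together with probability at least $1/2$. We work on their intersection, in the coordinates of $\mathbb R^d$. Each query is then within $\omega$ of the span of the vectors its processor has seen.

**Step 3: The invariant.** We prove by induction on time that, during stage $j$, each processor's span lies in $K_j$. By (C3), all gradients of that stage then vanish after block $j$.

At the start of stage $j$, all vectors seen so far are supported on earlier blocks, so the claim holds. Consider an offset $1\le k<\tau$. From now on, we index steps by their offset and keep only block $j$ of each vector.

For $s<k$, either $g_s^i=0$ because this block of the true gradient is zero, in which case we call the step *idle*, or
$$g_s^i=(b_s^i,\ h_s^i+\sigma_0\xi_s^i),\qquad|b_s^i|\le2\lambda,\quad\|h_s^i\|\le2\Gamma,\quad\|h_s^i-\mu_s^iz_s^i\|\le\omega. \tag{11}$$
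Here $z_s^i$ is the $z$-part of the query and $|\mu_s^i|\le L$. With $\bar g_s=\frac1p\sum_lg_s^l$, every vector in processor $i$'s span has block $j$ equal to
$$(a,z)=\sum_{s<k}\theta_s\big(\bar g_s+(0,\nu\zeta_s^i)\big)+\sum_{s<k}\theta'_sg_s^i,$$
where $\theta'_s=0$ at idle steps. We add to the induction the claim that, for all processors and all such coefficients,
$$\|\theta\|+\|\theta'\|\le11\|z\|/\nu. \tag{12}$$
This implies the invariant, since $|a|\le2\lambda\sqrt{\tau-1}\cdot11\|z\|/\nu=\Gamma\|z\|/\lambda$.

**Step 4: Bounding $\theta$.** Assume $\theta\ne0$. We construct a direction about which processor $i$'s gradients reveal nothing. Seek
$$\phi=\sum_{s<k}\theta_s\zeta_s^i+\sum_{s<k\text{ not idle}}u_s\xi_s^i,\qquad\text{with}\quad u_s=-\langle\phi,h_s^i\rangle/\sigma_0.$$
By (10) and (11), the linear map $\phi\mapsto(\langle\phi,h_s^i\rangle/\sigma_0)_s$ has norm at most $1/2$. The equation for $u$ is therefore a contraction and has a solution. Since $\|u\|\le\|\phi\|/2$ and $\|\phi\|^2=\|\theta\|^2+\|u\|^2$, we get $\|\phi\|\le\frac2{\sqrt3}\|\theta\|$.

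Identify $\phi$ with $(0,\phi)$. By construction, $\langle\phi,g_s^i\rangle=0$ for all $s<k$.

Let $\ell_s=\max_l|\langle\phi,g_s^l\rangle|$. For $l\ne i$, the vector $\phi$ is orthogonal to every $\zeta^l_s$ and $\xi^l_s$. Processor $l$'s query at offset $s$ is within $\omega$ of its projection onto that processor's span. The projection has norm at most $\Lambda$, so its coefficients are bounded by (12) at offset $s$. With (11), this gives
$$\ell_s\le(L+1)\omega\|\phi\|+\frac{11L\Lambda}\nu\sum_{s'<s}\ell_{s'}.$$
Hence $\ell_s\le(L+1)(1+11L\Lambda/\nu)^\tau\omega\|\phi\|$. Fix $\omega$ so small that this is at most $\nu\|\phi\|/(4\sqrt\tau)$. This choice depends only on $L,\Lambda,\nu,\tau$, so it can be made before $d'$ is chosen. If $\tau=1$, no such restriction is needed.

Now
$$\langle\phi,z\rangle=\nu\|\theta\|^2+\sum_{s<k}\theta_s\langle\phi,\bar g_s\rangle\ge\nu\|\theta\|^2-\frac\nu4\|\theta\|\|\phi\|.$$
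Dividing by $\|\phi\|$ gives $\|z\|\ge(\frac{\sqrt3}2-\frac14)\nu\|\theta\|$. Thus $\|\theta\|\le2\|z\|/\nu$, which also holds if $\theta=0$.

**Step 5: Bounding $\theta'$.** By (10), (11) and orthogonality of the noise vectors, the $z$-part of $\sum_s\theta'_sg_s^i$ has norm at least $\frac{\sigma_0}2\|\theta'\|$. For the same reasons, the $z$-part of $\sum_s\theta_sg_s^l$ has norm at most $\frac32\sigma_0\|\theta\|$ for every $l$. Therefore
$$\|z\|\ge\frac{\sigma_0}2\|\theta'\|-\Big(\frac32\sigma_0+\nu\Big)\|\theta\|.$$
Using $\nu\le\sigma_0/2$, we obtain $\|\theta'\|\le\|z\|/\nu+4\|\theta\|\le9\|z\|/\nu$. This proves (12) and closes the induction.

Finally, since $T\le(n-1)\tau$, all gradients and views available to the output rule vanish on block $n$. Their span lies in $K_n$, and by Step 2 the output is within $\omega\le r$ of it. ∎

### B.3 The Convex Case

**Proof of Theorem 5.** Rescale to $L=R=1$. Let $0<\varepsilon\le1/256$, and let $n$ be an integer with $2\le n\le N:=1/(8\sqrt\varepsilon)$. Put $\lambda=2\varepsilon\sqrt n$ and $\Gamma=\frac14\sqrt{\varepsilon/n}$, so that $\lambda\le\Gamma$. Define
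$$F(x)=\max\Big\{-2\varepsilon,\ \max_{j\le n}\big(\Gamma\|z_j\|-\lambda a_j-8j\Gamma^2\big)\Big\},\qquad f(x)=\min_y\Big\{F(y)+\frac12\|x-y\|^2\Big\}.$$
The Moreau envelope $f$ is convex and $1$-smooth, and $\nabla f(x)=x-y\in\partial F(y)$ at the minimizing $y$. Its minimum is $-2\varepsilon$, attained at the unit vector with all $a_j=1/\sqrt n$ and $z_j=0$. Properties (C1) and (C2) are inherited from $F$.

Suppose $x$ is within $\Gamma$ of some $x'\in K_j$. Every piece of $F$ is $\sqrt2\,\Gamma$-Lipschitz. So $\|y-x'\|\le(1+\sqrt2)\Gamma$, and each piece changes by less than $4\Gamma^2$ between $x'$ and $y$. At $x'$, piece $j$ is at least $-8j\Gamma^2$, while each piece $l>j$ equals $-8l\Gamma^2$. No piece $l>j$ is therefore active at $y$, which proves (C3) with $r=\Gamma$.

For $j=n$, the same estimate gives $f(x)\ge F(y)\ge-16n\Gamma^2=-\varepsilon$. By Lemma 10, the expected error is at least $\varepsilon/2$ whenever $T\le(n-1)\tau$. Moreover,
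$$(n-1)\tau\gtrsim\max\Big\{n,\ \min\Big\{\frac{n^2\sigma^2}\varepsilon,\ \frac B{\varepsilon^{3/2}\sqrt n}\Big\}\Big\}.$$
The two entries of the minimum are equal at $n_0=(B/(\sigma^2\sqrt\varepsilon))^{2/5}$. Consider $n=\lfloor N\rfloor$, and the integer part of $n_0$ clipped to $[2,N]$. The better of these two choices gives
$$(n-1)\tau\gtrsim\max\Big\{\frac1{\sqrt\varepsilon},\ \min\Big\{\frac{\sigma^2}{\varepsilon^2},\ \frac B{\varepsilon^{3/2}},\ \frac{(\sigma^2B^4)^{1/5}}{\varepsilon^{7/5}}\Big\}\Big\}.$$
Solving for $\varepsilon$ yields the first and third terms of (3), capped at a universal constant.

For the second term, use exact views, Gaussian noise of variance $\sigma^2$, and the one-dimensional functions $f_\pm(x)=\frac\mu2(x\mp1)^2$, where $\mu=\min\{1,\sigma/(2\sqrt{pT})\}$. The relative entropy between the two transcripts is at most $2pT\mu^2/\sigma^2\le1/2$. By Pinsker's inequality, for one of the two functions the output fails to have the minimizer's sign with probability at least $1/4$. The expected error on that function is at least $\mu/8$.

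The harder of the two constructions gives error $\gtrsim\varepsilon^*$. ∎

### B.4 The Non-Convex Case

**Proof of Theorem 6.** Fix three smooth functions on $\mathbb R$ with bounded first and second derivatives:

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$;
- $\varphi$ is bounded, nonnegative and nondecreasing, with $\varphi'\ge1$ on $[-3,1]$;
- $\psi$ is nonincreasing and vanishes on $[-2,\infty)$, with $\psi'=-1$ on $(-\infty,-3]$.

Let $u_0=1$, $u_j=a_j-\sqrt{1+\|z_j\|^2}$, and
$$f_0(x)=\sum_{j=1}^n\big[\psi(u_j)-\chi(u_{j-1})\varphi(u_j)\big].$$
As a function of $u$, this has bounded partial derivatives and a bounded tridiagonal Hessian. Each $u_j$ depends on one block and has bounded gradient and Hessian. So, for a universal constant $C$, the function $f_0$ is $C$-smooth, satisfies (C1) and (C2) with $\lambda=\Gamma=C$, and has $f_0(0)-\inf f_0\le Cn$.

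Within distance $1/4$ of $K_j$, we have $u_j<1/2$ and $u_l\in(-3/2,-1/2)$ for all $l>j$. This gives (C3).

Within distance $1/4$ of $K_n$, let $l\ge1$ be the first index with $u_l<1$. Then $\chi(u_{l-1})=1$, so $\partial_{a_l}f_0\le\psi'(u_l)-\varphi'(u_l)\le-1$.

Now set $f(x)=\frac{C\varepsilon^2}Lf_0\big(\frac{Lx}{C\varepsilon}\big)$ and $n=\lfloor L\Delta/(C\varepsilon)^2\rfloor$. This is an $L$-smooth chain with $\lambda=\Gamma=C\varepsilon$ and $r=C\varepsilon/(4L)$. Its initial gap is at most $\Delta$, and $\|\nabla f\|\ge\varepsilon$ within distance $r$ of $K_n$. If $n\ge2$, then
$$(n-1)\tau\gtrsim\frac{L\Delta}{\varepsilon^2}\min\Big\{\frac{\sigma^2}{\varepsilon^2},\frac B\varepsilon\Big\}.$$
Take $\varepsilon^2$ to be a sufficiently small universal multiple of the minimum in the theorem. Then $n\ge2$ and $T\le(n-1)\tau$, so Lemma 10 gives an instance with $\mathbb E\|\nabla f(\hat y)\|^2\ge\varepsilon^2/2$. ∎
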